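# Committee Christoffel sampling: The optimal sample complexity of active learning with unions of subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning from general linear data in a model class whose difference set lies in a union of $d$ subspaces of dimension at most $n$. Let $\kappa$ be the integral of the generalized Christoffel function. Adcock, Cardenas and Dexter showed that $O(\kappa\log(2nd/\delta))$ samples give the best possible squared error up to a constant factor and an additive term $\delta$, and they bounded $\kappa$ by $nd$. We construct an adaptive method that attains the factor $1+\epsilon$ with
$$O\left(\frac{\kappa}{\epsilon}\Big(1+\frac{\log d}{\log 2\kappa}\Big)+\kappa\log\frac1\delta\right)$$
samples. We also show that $\kappa=O(n\sqrt d)$ and that $O(n\sqrt d/\epsilon)$ samples always suffice. Both sample bounds are optimal among all randomized adaptive methods, the first provided $\delta$ is not very small. In particular, no logarithmic oversampling is needed when $d$ is polynomial in $\kappa$. We prove that this cannot be achieved in general without adaptivity.

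## 1 Introduction

In regression, an unknown object $f^*$ is to be approximated from $m$ samples about as well as it can be by a model class $\mathbb F$. In active learning, the learner also decides where to sample. The CS4ML framework of Adcock, Cardenas and Dexter [1] treats this problem for nonlinear classes and for vector-valued, multimodal linear data. It draws independent samples with density proportional to a generalized Christoffel function.

The main theorem of [1] assumes that $\mathbb F-\mathbb F$ is a union of $d$ subspaces of dimension at most $n$. Let $\alpha\le\beta$ be the nondegeneracy constants and $\kappa_{\mathbb X}$ the normalized integral of the Christoffel function (see Section 2.1). The theorem states that
$$m\asymp\kappa_{\mathbb X}\log(2nd/\delta)\lesssim(\beta/\alpha)\,nd\log(2nd/\delta)\tag{1}$$
samples preserve the norm on $\mathbb F-\mathbb F$, up to constants, with probability $1-\delta$. This property is called *empirical nondegeneracy*. It implies that a truncated least-squares estimator satisfies
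$$\mathbb E\|f^*-\check f\|_{\mathbb X}^2\lesssim(\beta/\alpha)\inf_{f\in\mathbb F}\|f^*-f\|_{\mathbb X}^2+\delta\qquad\text{for }\|f^*\|_{\mathbb X}\le1.\tag{2}$$
In this paper, we determine how many samples such a guarantee requires.

### 1.1 Motivations

The authors of [1] ask whether the linear dependence on $d$ in (1) can be reduced in general, and whether the logarithm can be removed for linear spaces. They also propose an adaptive form of Christoffel sampling, which their theory does not cover.

For a single subspace, linear sample sizes are known [5, 6, 10], and adaptivity does not change the order. For general unions, later bounds [2] still multiply the Christoffel constant by at least $\log d$. We show that this product cannot in general be avoided by nonadaptive sampling, or by any argument that passes through empirical nondegeneracy. An adaptive method can nevertheless do better.

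### 1.2 Contributions

For the general data model of [1], we show that

1. the factor $\log(2nd)$ in (1) can be replaced by $1+\log d/\log2\kappa$, which does not involve $n$;
2. the unspecified constant in (2) can be replaced by $1+\epsilon$, at a cost linear in $1/\epsilon$;
3. the worst-case count $(\beta/\alpha)\,nd\log(2nd/\delta)$ can be replaced by $n\sqrt d$, with no additive error;
4. these bounds are minimax optimal up to absolute constants, apart from the dependence on very small $\delta$;
5. adaptivity is necessary for the first of these improvements.

We call the method *committee Christoffel sampling*. It mixes the Christoffel density with the disagreement of a weighted committee of candidates. Appendix A describes the closest earlier work and the origins of the ideas that we borrow.

## 2 The framework and main results

### 2.1 Main definitions

We use the setting of [1]. Let $\mathbb X_0$ be a subspace of a separable Hilbert space $\mathbb X$. For $c=1,\dots,C$, we are given a measure space $(D_c,\rho_c)$ and linear operators $L_c(\theta):\mathbb X_0\to\mathbb Y_c$ such that each map $\theta\mapsto L_c(\theta)(f)$ is measurable. We take each $\mathbb Y_c$ to be a separable Hilbert space, passing to a completed quotient if its inner product is degenerate. Scalars are real. The complex case follows by doubling $n$.

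Let $(D,\rho)$ be the disjoint union of the $(D_c,\rho_c)$, and let $\mathbb Y=\bigoplus_c\mathbb Y_c$, with norm $|\cdot|$. We write $f(\theta)=L_c(\theta)(f)$ for $\theta\in D_c$, and define
$$\langle f,g\rangle=\int_D\langle f(\theta),g(\theta)\rangle_{\mathbb Y}\,d\rho(\theta),\qquad\|f\|^2=\langle f,f\rangle .$$

**Assumption A (Nondegeneracy).** There are $0<\alpha\le\beta<\infty$ such that $\alpha\|f\|_{\mathbb X}^2\le\|f\|^2\le\beta\|f\|_{\mathbb X}^2$ for all $f\in\mathbb X_0$.

**Assumption B (Union of subspaces).** The class $\mathbb F\subseteq\mathbb X_0$ has at least two elements, and $\mathbb F-\mathbb F\subseteq\widetilde{\mathbb F}=\bigcup_{j=1}^d\mathbb F_j$ for subspaces $\mathbb F_j\subseteq\operatorname{span}(\mathbb F-\mathbb F)$ of dimension at most $n$.

The main theorem of [1] is the case $\mathbb F-\mathbb F=\widetilde{\mathbb F}$. Since $\mathbb F$ lies in a finite-dimensional space, we may take it to be closed. We write $\sigma=\min_{f\in\mathbb F}\|f^*-f\|$.

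**Definition (Generalized Christoffel function).** Let
$$K(\theta)=\sup_{0\ne h\in\widetilde{\mathbb F}}\frac{|h(\theta)|^2}{\|h\|^2},\qquad\kappa=\int_DK\,d\rho,\qquad d\mu=\frac K\kappa\,d\rho,\qquad D_+=\{K>0\}.$$

The constants $\kappa_c$ of [1] are defined in the same way on $D_c$, with $\|h\|_{\mathbb X}$ in the denominator. Hence $1\le\kappa\le\kappa_{\mathbb X}:=\alpha^{-1}\sum_c\kappa_c(\widetilde{\mathbb F})$.

A *method with $m$ samples* chooses at most $m$ points $\theta_i\in D$ one after another, possibly at random. It observes each $f^*(\theta_i)$ and returns $\hat f\in\mathbb X_0$. It is *nonadaptive* if the points are chosen without using the observations. All constants implicit in $\lesssim$ are absolute.

### 2.2 Summary of main results

**Theorem 1 (Sample complexity).** *Suppose that Assumptions A and B hold. Let $0<\epsilon,\delta\le1$ and let $f_{\rm in}\in\mathbb F$ be any initial guess. There is an adaptive method with the following two properties.*

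*(i) For every $f^*\in\mathbb X_0$,*
$$\mathbb E\|f^*-\hat f\|^2\le(1+\epsilon)\inf_{f\in\mathbb F}\|f^*-f\|^2+\delta\|f^*-f_{\rm in}\|^2.\tag{3}$$

*(ii) The number of samples satisfies*
$$m\lesssim\frac\kappa\epsilon\Big(1+\frac{\log d}{\log2\kappa}\Big)+\kappa\log\frac1\delta.\tag{4}$$

*Moreover:*

*(iii) One has $\kappa\le\sqrt{d\,n(n+1)}$, and there is a nonadaptive method that satisfies (3) with $\delta=0$ and $m\lesssim n\sqrt d/\epsilon$.*

**Remark (Comparison with (1) and (2)).** By Assumption A, (3) holds in the $\mathbb X$-norm with its right-hand side multiplied by $\beta/\alpha$.

To obtain exactly the form (2), choose $f_{\rm in}$ of least $\mathbb X$-norm and put $\Lambda=\min\{\beta/\alpha,\kappa_{\mathbb X}\}$. For $f\in\mathbb F$ and $\|f^*\|_{\mathbb X}\le1$,
$$\alpha^{-1}\|f-f_{\rm in}\|^2\le\Lambda\|f-f_{\rm in}\|_{\mathbb X}^2\le4\Lambda(1+\|f^*-f\|_{\mathbb X})^2 .$$
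So (2) follows from (3) with $\epsilon=1$ and $\delta/\Lambda$ in place of $\delta$. The extra $\kappa\log\Lambda$ samples vanish when $\alpha=\beta$. In general, $\kappa\log\Lambda\le\kappa_{\mathbb X}+\kappa\log\kappa\lesssim\kappa_{\mathbb X}\log(2nd)$. Thus our count is never of larger order than (1).

**Theorem 2 (Optimality).** *Let $n\ge2$ and $d\ge1$ be integers, let $\max\{n,64\}\le\bar\kappa\le n\sqrt d$, and let $0<\delta\le\epsilon\le1/64$. Put $\Gamma=n\sqrt d/\bar\kappa$. Consider problems with real point values on a finite set, where $\alpha=\beta=1$, $f_{\rm in}=0$, $\kappa\le\bar\kappa$, and $\mathbb F-\mathbb F$ equals a union of at most $d$ subspaces of dimension at most $n$. Each statement below holds for some such problem.*

*(i) Every method satisfying (3) for all $f^*$ has*
$$m\gtrsim\frac{\bar\kappa}\epsilon\Big(1+\frac{\log d}{\log2\bar\kappa}\Big)+\bar\kappa\log\min\Big\{\frac1\delta,\Gamma\Big\}.$$
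*If (3) is required only for $f^*\in\mathbb F$, the same bound holds without the factor $1/\epsilon$.*

*(ii) Every nonadaptive method satisfying (3) for all $f^*\in\mathbb F$ has $m\gtrsim\bar\kappa\log(1+\Gamma)$. So does every sample for which empirical nondegeneracy holds.*

Thus (4) is optimal when $\delta\ge1/\Gamma$. The choice $\bar\kappa=n\sqrt d$ shows that the count in Theorem 1(iii) is optimal. If $n=d=\bar\kappa$ and $\epsilon,\delta$ are fixed, adaptive sampling needs $\Theta(n)$ samples, while nonadaptive sampling needs $\Omega(n\log n)$.

## 3 Examples

### 3.1 Multiband signals

Consider point samples of signals on $\mathbb Z_N$, with the uniform probability measure. Let $\mathbb F$ consist of the signals whose spectrum lies in $b$ unknown intervals of total length at most $s$. Then $\kappa\le2s$ and $d\le N^{4b}$. For fixed accuracy, (1) gives $m\lesssim sb\log N$. Theorem 1 gives $m\lesssim s(1+b\log N/\log2s)$. This is $O(sb)$ once $s$ is at least a fixed positive power of $N$.

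### 3.2 Generative models

Let $\mathbb F$ be the image of the unit ball of $\mathbb R^p$ under a map that is $L$-Lipschitz with respect to $\|\cdot\|$. Define $\kappa$ using $\mathbb F-\mathbb F$ itself, and suppose that it is finite. The class has an $\eta$-net of size $N\le(1+2L/\eta)^p$. The differences of net points lie on at most $N^2$ lines, whose Christoffel function is bounded by that of $\mathbb F-\mathbb F$. Applying Theorem 1 to the net gives (3), with $(\sigma+\eta)^2$ in place of $\sigma^2$, from
$$m\lesssim\frac\kappa\epsilon\Big(1+\frac{p\log(1+2L/\eta)}{\log2\kappa}\Big)+\kappa\log\frac1\delta$$
samples.

## 4 Theoretical analysis

We now describe the method and state the intermediate results. All proofs are in Appendix B.

### 4.1 Committee Christoffel sampling

Set
$$a=\frac1{4000},\qquad M_0=1+\tfrac12\log(2\kappa),\qquad\lambda=\frac{aM_0}{2\kappa},$$
and let $[x]_M$ denote $x$ clipped to $[-M,M]$.

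**Algorithm 1.** The inputs are candidates $u_1,\dots,u_N\in\mathbb F$, a scale $s>0$ and a number of rounds $T$. Start from $p_j=1/N$. In each round, do the following.

1. For a probability vector $w$, write
$$\bar u=\sum_jw_ju_j,\qquad h_j=u_j-\bar u,\qquad V=\sum_jw_j\|h_j\|^2,$$
$$R_j=\|h_j\|^2+V,\qquad S_j=\max\{s^2,R_j\},\qquad\bar S=\sum_jw_jS_j.$$
Choose $w$ so that $w_j=p_j\bar S/S_j$ for all $j$.

2. Draw $\theta$ from the $\rho$-density
$$\nu(\theta)=\frac{K(\theta)}{2\kappa}+\frac1{2V}\sum_jw_j|h_j(\theta)|^2.$$
Observe $r=f^*(\theta)-\bar u(\theta)$. Put $k=K(\theta)/\nu(\theta)$ and $M=1+\frac12\log k$.

3. With $\nu=\nu(\theta)$, compute
$$U_j=\frac{\lambda\langle r,h_j(\theta)\rangle_{\mathbb Y}}{\nu S_j},\qquad b_j=\frac{\lambda(V-\|h_j\|^2)}{4S_j},\qquad\zeta_j=\frac{34\sqrt k\,\lambda^2V|r|^2}{\nu\bar SS_j},$$
$$\Psi_j=\frac{(1+b_j)\exp([U_j]_M)}{1+\zeta_j}.$$
Replace $p_j$ by $p_j\sqrt{\Psi_j}$ and renormalize.

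The output is the sequence of means $\bar u^{(1)},\dots,\bar u^{(T)}$.

The vector $w$ exists by Brouwer's theorem, applied to the map that sends $w$ to the normalization of $(p_j/S_j(w))_j$. Its entries are positive, so $V>0$ unless all candidates coincide. In that case we output their common value without sampling. Fixed points and minimizers are always chosen measurably.

**Lemma 3 (Control of the weights).** *For every $j$ and every realization, $\prod_{t=1}^T\Psi_j^{(t)}\le N^2$.*

This lemma is the source of the gain. Because of the second term of $\nu$, the $p$-average of $U_j^2$ carries no factor $\kappa$. The total weight can therefore absorb a factor $e^M$ of order $\sqrt\kappa$. This allows clipping at a level of order $\log\kappa$, and hence a step size of order $(\log\kappa)/\kappa$ instead of $1/\kappa$.

### 4.2 Finite classes

We run Algorithm 1 in two regimes. With a small scale, it visits a good candidate.

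**Proposition 4 (Search).** *Let $s$ be half the least nonzero distance between candidates, and let $\tilde u^{(t)}$ be a candidate nearest to $\bar u^{(t)}$. For each $j$, with probability at least $1-N^{2/M_0}e^{-aT/(32\kappa)}$,*
$$\min_{t\le T}\|f^*-\tilde u^{(t)}\|\le5\|f^*-u_j\|.$$

With a large scale, its average competes with every candidate with leading constant one.

**Proposition 5 (Aggregation).** *Suppose that all candidates lie within distance $s/2$ of $u\in\mathbb F$. Let $g=f^*-u$, and let $A\subseteq D_+$ satisfy $\int_{D_+\setminus A}|g(\theta)|^2d\rho\le s^2/4$. Then, for each $j$, the average $\hat f=T^{-1}\sum_t\bar u^{(t)}$ satisfies*
$$\mathbb E\Big[\|f^*-\hat f\|^2+\tfrac14\|\hat f-u_j\|^2\Big]\le\|f^*-u_j\|^2+\frac{4s^2\log N}{\lambda T}+392\,\kappa\,\mu(A)\Big(\|g\|+\frac s2\Big)^2.$$

The algorithm does not need to know $A$. This matters because $\|g\|$ cannot be estimated reliably from samples when $g$ is merely square-integrable.

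### 4.3 Generalization error bounds

Theorem 1(i)–(ii) follows by composing the next two results.

**Proposition 6 (Constant factor).** *With $m\lesssim\kappa(1+\log d/\log2\kappa+\log(1/\delta))$ samples, one can find $u\in\mathbb F$ such that*
$$\mathbb E\|f^*-u\|^2\lesssim\sigma^2+\delta\|f^*-f_{\rm in}\|^2.$$

**Proposition 7 (Refinement).** *Given $u\in\mathbb F$, one can use $2T$ samples to find $\hat f$ in the convex hull of $\mathbb F$ such that*
$$\mathbb E\|f^*-\hat f\|^2-\sigma^2\lesssim\frac\kappa T\Big(1+\frac{\log d}{\log2\kappa}\Big)\|f^*-u\|^2.$$

## 5 Conclusions, limitations and future work

We have determined the minimax sample complexity of the problem in the main theorem of [1], in terms of $\kappa$, $d$ and $\epsilon$, and also in terms of $n$, $d$ and $\epsilon$.

There are several limitations. First, the method behind (4) does not establish empirical nondegeneracy, and Theorem 2(ii) shows that it cannot do so in general. Second, we count only samples. The method maintains up to $2d$ candidates and uses exact inner products and projections onto $\mathbb F$, and we have not tested it numerically. Third, the term $\kappa\log(1/\delta)$ is shown to be necessary only for $\delta\ge\kappa/(n\sqrt d)$. Finally, the lower bounds concern the worst class with given parameters. Structured classes, such as sparse vectors, can be easier.

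## A Further literature and discussion

### A.1 Christoffel sampling

For one subspace, independent Christoffel samples give a log-linear count [7], and dependent samples give a linear count [5, 6, 10]. We use [6] as a black box.

For unions of subspaces, the closest later result is [2, Corollary 4.6]. Its conditions multiply a Christoffel-type constant by $\log(2nd/\delta)$, or by at least $n+\log(2d/\delta)$. Corollary 4.8 there does better under additional structure, such as sparsity, which we do not assume. The estimate of order $nd$ for the integral of the Christoffel function also appears in [16]. We are not aware of an earlier bound of order $n\sqrt d$.

### A.2 Relation to sparsification

Empirical nondegeneracy on a union of subspaces is a universal discretization property [9]. It amounts to sparsifying a sum of block-diagonal positive semidefinite matrices. Recent tools for this include greedy selection [14] and a higher-rank Kadison–Singer theorem, which loses the square root of the logarithm of the rank [15]. Any design obtained in this way is subject to Theorem 2(ii), and so cannot attain (4) in general.

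### A.3 Other related work

Dividing by the logarithm of a complexity parameter has a precedent in noise-free binary classification. Hegedűs [13] obtains such a bound with the extended teaching dimension, and Hanneke and Yang [12] with the star number. Those results motivated the form of (4). They eliminate hypotheses that contradict a label, which is not possible for agnostic, unbounded, vector-valued data.

Sampling where a committee disagrees goes back to [17]. Second-order corrections and expert-dependent step sizes for exponential weights appear in [4, 18]. The extra squared distance in Proposition 5 follows the idea of Q-aggregation [8]. The choice of two candidates per subspace in Proposition 7 is inspired by Audibert's star algorithm [3]. The first step of Proposition 6 is stochastic gradient descent with Christoffel sampling, as in [11].

## B Proofs of the theoretical results

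### B.1 Linear spaces and the bound $n\sqrt d$

We use the following result [6, Theorem 1.1]. Consider an $N$-dimensional subspace of $L^2$ of a probability space. Let $m\ge N$ and $\varrho=(m+1)/N$. There is a random choice of $m$ points and weights, independent of the target, whose weighted least-squares fit has expected squared error at most $1+\varrho^{-1}(1-\varrho^{-1/4})^{-7}$ times the squared distance from the target to the subspace. This factor is at most $1+\epsilon$ when $\varrho\ge128/\epsilon$.

**Lemma 8 (Linear spaces with general data).** *Let $\mathbb V\subseteq\mathbb X_0$ have dimension $N$. There is a nonadaptive method with $m\lesssim N/\epsilon$ that returns $\hat v\in\mathbb V$ with $\mathbb E\|f^*-\hat v\|^2\le(1+\epsilon)\operatorname{dist}(f^*,\mathbb V)^2$.*

*Proof.* Take orthonormal bases $(v_l)$ of $\mathbb V$ and $(y_i)$ of $\mathbb Y$. The function $\varphi(\theta,i)=N^{-1}\sum_l\langle v_l(\theta),y_i\rangle_{\mathbb Y}^2$ is a probability density with respect to the product of $\rho$ and counting measure. On $\{\varphi>0\}$, put
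$$Wf(\theta,i)=\langle f(\theta),y_i\rangle_{\mathbb Y}\big/\sqrt{\varphi(\theta,i)}.$$
Then $W$ is a contraction into $L^2(\varphi)$, and $\langle Wf,Wv\rangle=\langle f,v\rangle$ for $v\in\mathbb V$. So the projection of $Wf^*$ onto $W\mathbb V$ is $WPf^*$, where $P$ is the projection onto $\mathbb V$.

Each value of $Wf^*$ costs one sample. The quoted theorem and Pythagoras' theorem give $\mathbb E\|\hat v-Pf^*\|^2\le\epsilon\|f^*-Pf^*\|^2$, which implies the claim. ∎

*Proof of Theorem 1(iii).* Let $\mathbb V=\operatorname{span}(\mathbb F-\mathbb F)$ have dimension $N$. Suppose that a symmetric bilinear form $B$ on $\mathbb V$ vanishes on every $\mathbb F_j\times\mathbb F_j$. For $f,f'\in\mathbb F$, put $h=f-f_{\rm in}$ and $h'=f'-f_{\rm in}$. All of $h$, $h'$ and $h-h'$ lie in $\widetilde{\mathbb F}$, so
$$2B(h,h')=B(h,h)+B(h',h')-B(h-h',h-h')=0 .$$
Such elements $h$ span $\mathbb V$, so $B=0$. Restriction to the $\mathbb F_j$ is therefore injective on symmetric forms. Counting dimensions gives $N(N+1)\le d\,n(n+1)$.

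For an orthonormal basis $(v_l)$ of $\mathbb V$, Cauchy–Schwarz gives $K(\theta)\le\sum_l|v_l(\theta)|^2$. Hence $\kappa\le N$. The sample bound follows from Lemma 8 applied to $\operatorname{span}\mathbb F$, whose dimension is at most $N+1$. ∎

### B.2 One round of Algorithm 1

We have $R_j=\sum_iw_i\|u_j-u_i\|^2$ and $u_j-u_i\in\widetilde{\mathbb F}$. By Jensen's inequality and the definition of $K$,
$$|h_j(\theta)|^2\le K(\theta)R_j,\qquad\sum_jw_j|h_j(\theta)|^2=\tfrac12\sum_{i,j}w_iw_j|(u_i-u_j)(\theta)|^2\le K(\theta)V .$$
Hence $K/(2\kappa)\le\nu\le K$. It follows that $1\le k\le2\kappa$ and $1\le M\le\min\{M_0,\sqrt k\}$. Since $k/M$ increases with $k$, we have $\lambda\le\lambda k/M\le a$.

Next, $\max\{s^2,2V\}\le\bar S\le s^2+2V$ and $V\le R_j$. Therefore $\bar S\le3S_j$ and $V/\bar S\le R_j/S_j$. With $Q_j=\lambda\sqrt{K(\theta)R_j}\,|r|/(\nu S_j)$, these facts give
$$|U_j|\le Q_j,\qquad\zeta_j\le\frac{34Q_j^2}{\sqrt k}\le\frac{34Q_j^2}M,\qquad\frac{Q_j^2}M\le a\lambda\frac{R_j|r|^2}{\nu S_j^2}.\tag{5}$$

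We also have $(|x|-M)_+\le x^2/(4M)$, $|b_j|\le\lambda R_j/(4S_j)$, and $\log(1+b)\ge b-b^2$ for $|b|\le1/2$. Thus
$$|U_j-[U_j]_M|\le\min\Big\{Q_j,\frac{Q_j^2}{4M}\Big\},\qquad\log(1+b_j)\ge b_j-\frac{a\lambda R_j}{16S_j}.\tag{6}$$

Write $\mathbb E_\theta$ for expectation over the current sample, given the past. Put
$$\Delta_j=\|f^*-\bar u\|^2-\|f^*-u_j\|^2=2\langle f^*-\bar u,h_j\rangle-\|h_j\|^2 .$$
Since $h_j(\theta)=0$ outside $D_+$, we have $\mathbb E_\theta U_j=\lambda\langle f^*-\bar u,h_j\rangle/S_j$. Consequently,
$$\mathbb E_\theta U_j+b_j=\frac\lambda{4S_j}(2\Delta_j+R_j).\tag{7}$$

*Proof of Lemma 3.* Put $\omega_j=\bar S/S_j\in(0,3]$ and $H_j=\omega_j|h_j(\theta)|^2/(2V\nu)$. Since $p_j\omega_j=w_j$,
$$\sum_jp_j\omega_j=1,\qquad\sum_jp_jU_j=\sum_jp_jb_j=0,\qquad\sum_jp_jH_j\le1 .$$
By Cauchy–Schwarz, $U_j^2\le\zeta_jH_j/(17\sqrt k)$. Since $\sqrt{\zeta_j}\le(1+\zeta_j)/2$, this gives $|U_j|/(1+\zeta_j)\le\sqrt{H_j}/8$.

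We can write $\zeta_j=\omega_j\zeta$, where $\zeta$ does not depend on $j$. With $x=\zeta/(1+3\zeta)$,
$$\omega_jx\le\frac{\zeta_j}{1+\zeta_j}\le3x,\qquad0\le\frac1{1+\zeta_j}-\frac1{1+3\zeta}\le\frac{3x}{1+\zeta_j}.$$
Using $e^M=e\sqrt k$, we obtain three estimates:
$$\sum_j\frac{p_j}{1+\zeta_j}\le1-x,\qquad e^M\sum_j\frac{p_jU_j^2}{1+\zeta_j}\le\frac{3e}{17}x,$$
$$\sum_j\frac{p_jU_j}{1+\zeta_j}=\sum_jp_jU_j\Big(\frac1{1+\zeta_j}-\frac1{1+3\zeta}\Big)\le\frac38x .$$

For every real $y$, we have $\exp([y]_M)\le1+y+e^My^2$. For $|y|\le M$ this is Taylor's theorem. For $y>M\ge1$ the last term is at least $e^M$, and for $y<-M$ the right-hand side is at least $1$. Since $3e/17+3/8<1$, it follows that
$$\sum_jp_j\frac{\exp([U_j]_M)}{1+\zeta_j}\le1 .$$
Because $\sum_jp_j(1+b_j)=1$, Cauchy–Schwarz gives $\sum_jp_j\sqrt{\Psi_j}\le1$. So each round multiplies $p_j$ by at least $\sqrt{\Psi_j}$. This weight starts at $1/N$ and never exceeds $1$. ∎

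### B.3 Finite classes

*Proof of Proposition 4.* Fix $j$ and let $e_j=\|f^*-u_j\|$. Call a round *far* if $R_j\ge\max\{4e_j^2,s^2\}$. Whether a round is far is determined before its sample is drawn.

In a far round, $S_j=R_j$, $\Delta_j\ge-R_j/4$ and $\|f^*-\bar u\|\le\frac32\sqrt{R_j}$. By (7) and (5),
$$\mathbb E_\theta U_j+b_j\ge\lambda/8,\qquad\mathbb E_\theta[Q_j^2/M]\le\tfrac94a\lambda .$$
Let $y=[U_j]_M/M_0\in[-1,1]$. We have $e^{-y}\le1-y+y^2$ and $(1+\zeta_j)^{1/M_0}\le1+\zeta_j/M_0$. By (5) and (6),
$$e^{-y}(1+\zeta_j)^{1/M_0}\le1-y+y^2+\frac{e\zeta_j}{M_0}\le1+\frac1{M_0}\Big(-U_j+94\frac{Q_j^2}M\Big).$$
Taking expectations and using (6) once more, we get
$$\mathbb E_\theta\Psi_j^{-1/M_0}\le\exp\Big(-\frac\lambda{M_0}\Big(\frac18-212a\Big)\Big)\le e^{-a/(32\kappa)}.$$

Let $F$ be the event that all $T$ rounds are far. Lemma 3 and iterated conditioning give
$$N^{-2/M_0}\,\mathbb P(F)\le\mathbb E\Big[1_F\prod_t(\Psi_j^{(t)})^{-1/M_0}\Big]\le e^{-aT/(32\kappa)}.$$
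In a round that is not far, $\|\tilde u-u_j\|\le2\|\bar u-u_j\|<\max\{4e_j,2s\}$. By the choice of $s$, either $\tilde u=u_j$ or $\|\tilde u-u_j\|<4e_j$. In both cases $\|f^*-\tilde u\|\le5e_j$. ∎

*Proof of Proposition 5.* The candidates have diameter at most $s$, so $S_j=s^2$ in every round. By (5), (6) and $\log(1+\zeta)\le\min\{\zeta,\sqrt\zeta\}$,
$$\log\Psi_j\ge U_j+b_j-\frac{a\lambda R_j}{16s^2}-\min\Big\{35\frac{Q_j^2}M,\,7Q_j\Big\}.$$
We use the first entry of the minimum outside $A$ and the second on $A$.

Since $\|\bar u-u\|\le s/2$, we have $\int_{D_+\setminus A}|r|^2d\rho\le s^2$. Hence (5) gives
$$\mathbb E_\theta[1_{D_+\setminus A}\,Q_j^2/M]\le a\lambda R_j/s^2 .$$
Let $X=\sqrt{\kappa\mu(A)}\,(\|g\|+s/2)$. By Cauchy–Schwarz,
$$\mathbb E_\theta[1_AQ_j]=\frac{\lambda\sqrt{R_j}}{s^2}\int_A\sqrt K\,|r|\,d\rho\le\frac\lambda{s^2}\sqrt{R_j}\,X .$$
Now use (7), the bound $36a\le1/16$, and $7\sqrt{R_j}X\le R_j/16+196X^2$. This yields
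$$\mathbb E_\theta\log\Psi_j\ge\frac\lambda{2s^2}\Big(\Delta_j+\frac{R_j}4-392X^2\Big).$$
Summing over the rounds and applying Lemma 3 gives
$$\frac1T\sum_t\mathbb E\Big[\Delta_j^{(t)}+\tfrac14R_j^{(t)}\Big]\le\frac{4s^2\log N}{\lambda T}+392X^2 .$$
The claim follows from $R_j^{(t)}\ge\|\bar u^{(t)}-u_j\|^2$ and convexity. ∎

### B.4 Unions of subspaces

Fix $f_0\in\mathbb F$ with $\|f^*-f_0\|=\sigma$. Let $\Pi x$ denote a point of $\mathbb F$ nearest to $x$. Since $\|x-\Pi x\|\le\|x-f_0\|$,
$$\|f^*-\Pi x\|\le2\|f^*-x\|+\sigma.\tag{8}$$

Let $P_j$ be the orthogonal projection onto $\mathbb F_j$. For $\theta\in D_+$ and $v\in\mathbb X_0$, define $G_j(\theta)v\in\mathbb F_j$ by
$$\langle G_j(\theta)v,h\rangle=\frac\kappa{K(\theta)}\langle v(\theta),h(\theta)\rangle_{\mathbb Y},\qquad h\in\mathbb F_j .$$
The single sample $v(\theta)$ determines these elements for all $j$. Moreover, $\|G_j(\theta)v\|^2\le\kappa^2|v(\theta)|^2/K(\theta)$. For $\theta\sim\mu$, we therefore have
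$$\mathbb E\,G_j(\theta)v=P_jv,\qquad\mathbb E\|G_j(\theta)v\|^2\le\kappa\|v\|^2.\tag{9}$$

*Proof of Proposition 6.*

**Step 1: candidates.** Let $g=f^*-f_{\rm in}$ and set $z_j=0$. For each of $\lceil\kappa\log(1/\delta)\rceil$ independent points $\theta\sim\mu$, update all the $z_j$ by
$$z_j\leftarrow z_j+\kappa^{-1}G_j(\theta)(g-z_j).$$
Then put $u_j=\Pi(f_{\rm in}+z_j)$ for $j=1,\dots,d$.

Choose $j$ with $f_0-f_{\rm in}\in\mathbb F_j$, so that $\|g-P_jg\|\le\sigma$. By (9), one update changes $\xi=P_jg-z_j$ into $\xi'$ with
$$\mathbb E_\theta\|\xi'\|^2\le\Big(1-\frac2\kappa\Big)\|\xi\|^2+\frac{\|g-z_j\|^2}\kappa\le\Big(1-\frac1\kappa\Big)\|\xi\|^2+\frac{\sigma^2}\kappa .$$
After the last update, $\mathbb E\|g-z_j\|^2\le2\sigma^2+\delta\|g\|^2$. By (8), $\mathbb E\|f^*-u_j\|^2\lesssim\sigma^2+\delta\|g\|^2$.

**Step 2: search.** Apply Proposition 4 to these candidates with
$$T=\Big\lceil\frac{32\kappa}a\Big(\frac{2\log d}{M_0}+\log\frac2\delta\Big)\Big\rceil .$$
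Given Step 1, its failure probability is at most $\delta$. The space $\mathbb V=\operatorname{span}\{f_{\rm in},\tilde u^{(1)},\dots,\tilde u^{(T)}\}$ therefore satisfies
$$\mathbb E\operatorname{dist}(f^*,\mathbb V)^2\le25\,\mathbb E\|f^*-u_j\|^2+\delta\|g\|^2 .$$

**Step 3: selection.** Apply Lemma 8 to $\mathbb V$ with $\epsilon=1$, using $O(T)$ new samples. Return $u=\Pi\hat v$. The error bound follows from (8). ∎

*Proof of Proposition 7.* Let $g=f^*-u$.

**Step 1: a pilot sample.** Draw $\theta_1,\dots,\theta_T$ independently from $\mu$. With $Y(\theta)=\kappa|g(\theta)|^2/K(\theta)$, set
$$z_j=\frac1T\sum_iG_j(\theta_i)g,\qquad\tau^2=\frac2T\sum_iY(\theta_i).$$
For the analysis only, define
$$\pi=\inf\Big\{\mu(A):A\subseteq D_+,\ \int_{D_+\setminus A}|g(\theta)|^2d\rho\le\tau^2\Big\}.$$
We claim that
$$\mathbb E\|z_j-P_jg\|^2\le\frac\kappa T\|g\|^2,\qquad\mathbb E\tau^2\le2\|g\|^2,\qquad\mathbb E\pi\le\frac8T.\tag{10}$$
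The first two bounds follow from (9) and from $Y\,d\mu=|g(\theta)|^2d\rho$ on $D_+$.

For the third, fix $x\in(0,1)$ and choose $y\ge0$ with $\mu(Y>y)\le x\le\mu(Y\ge y)$. Let $\bar y=\int\min\{Y,y\}\,d\mu$, so that $\bar y\ge xy$. If $\tau^2\ge\bar y$, the set $A=\{Y>y\}$ shows that $\pi\le x$. This always happens if $y=0$. Otherwise, Chernoff's lower-tail bound for the variables $\min\{Y(\theta_i),y\}$ gives
$$\mathbb P(\pi>x)\le e^{-T\bar y/(8y)}\le e^{-Tx/8}.$$
Integrating over $x$ proves (10).

**Step 2: candidates.** For each $j$, define the compact set
$$\mathbb G_j=\{h\in(\mathbb F-u)\cap\mathbb F_j:\|h\|\le4\tau\},$$
which contains $0$. Let $v_j$ minimize $\|z_j-h\|^2$ over $\mathbb G_j$. Let $v_j'$ minimize $\|z_j-h\|^2-\frac1{16}\|h-v_j\|^2$ over $\mathbb G_j$.

Fix $j$ with $h_0=f_0-u\in\mathbb F_j$, and write $\phi(h)=\|g-h\|^2$. This index does not depend on the pilot sample. There is $h_1\in\mathbb G_j$ with
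$$\phi(h_1)\le\sigma^2+2\kappa\pi\|g\|^2.\tag{11}$$
Indeed, if $\|h_0\|\le4\tau$, take $h_1=h_0$. Otherwise take $h_1=0$. Splitting the inner product over $A$ and $D_+\setminus A$ gives $\langle g,h_0\rangle\le(\tau+\sqrt{\kappa\pi}\|g\|)\|h_0\|$, and so
$$\phi(0)-\phi(h_0)=2\langle g,h_0\rangle-\|h_0\|^2\le2\sqrt{\kappa\pi}\,\|g\|\|h_0\|-\tfrac12\|h_0\|^2\le2\kappa\pi\|g\|^2 .$$

Put $\eta=\|z_j-P_jg\|$, $x=\|h_1-v_j\|$ and $y=\|v_j'-v_j\|$. On $\mathbb F_j$, the function $\phi(h)-\|z_j-h\|^2$ is affine with Lipschitz constant $2\eta$. The two minimizing properties therefore give
$$\phi(v_j)\le\phi(h_1)+2\eta x,\qquad\phi(v_j')\le\phi(h_1)+\frac{y^2-x^2}{16}+2\eta(x+y).$$
We add these and use $4\eta x-x^2/16\le64\eta^2$ and $2\eta y-y^2/16\le16\eta^2$. The result is
$$\frac{\phi(v_j)+\phi(v_j')}2-\frac{y^2}{16}\le\phi(h_1)+40\eta^2.\tag{12}$$

**Step 3: aggregation.** Run Algorithm 1 for $T$ rounds on the $2d$ candidates $u+v_i$ and $u+v_i'$, with $s=8\tau$. Let $\hat f$ be the average of its outputs. If $\tau=0$, then $\hat f$ and all candidates equal $u$, and the inequality of Proposition 5 is trivial.

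Condition on the pilot sample, and average the inequalities of Proposition 5 for $u+v_j$ and $u+v_j'$. The squared distances from $\hat f$ to these two points sum to at least $y^2/2$, so they contribute at least $y^2/16$ on the left.

Now take the infimum over $A$. Since $\pi=0$ when $\tau\ge\|g\|$, we have $\pi(\|g\|+4\tau)^2\le25\pi\|g\|^2$. With (11) and (12), this gives
$$\mathbb E\big[\|f^*-\hat f\|^2\,\big|\,\text{pilot}\big]\le\sigma^2+40\eta^2+\frac{256\,\tau^2\log(2d)}{\lambda T}+9802\,\kappa\pi\|g\|^2 .$$
The claim follows from (10) and the definition of $\lambda$. ∎

*Proof of Theorem 1(i)–(ii).* Apply Proposition 7 to the output of Proposition 6. Take $T$ to be a sufficiently large absolute multiple of $\epsilon^{-1}\kappa(1+\log d/\log2\kappa)$. The expected squared error is then at most $\sigma^2+\epsilon(\sigma^2+\delta\|f^*-f_{\rm in}\|^2)$. ∎

### B.5 Lower bounds

Let $\Omega$ be a finite set with the uniform probability measure. Call a family $\mathcal B$ of subsets *$\vartheta$-separated* if each member has measure $\vartheta$ and any two meet in measure at most $\vartheta/2$. For distinct $B,B'\in\mathcal B$ and $h=x1_B+y1_{B'}$, we then have
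$$\|h\|^2\ge\frac\vartheta2(x^2+y^2),\qquad\|h\|_\infty^2\le\frac4\vartheta\|h\|^2.\tag{13}$$
Let $t(\mathcal B)$ be the least depth of a decision tree with membership queries that identifies at least half of the members of $\mathcal B$.

**Lemma 9 (Reduction to identification).** *Let $\mathcal B$ be $\vartheta$-separated and suppose that $\mathbb F$ contains every line $\mathbb R1_B$. Let $f_{\rm in}=0$ and $\delta\le\epsilon\le1/64$. Replace every point of $\Omega$ by $J$ copies, where $J$ is sufficiently large. Then (3) for all $f^*$ requires $m\ge t(\mathcal B)/(256\epsilon)$, and (3) for all $f^*\in\mathbb F$ requires $m\ge t(\mathcal B)$.*

The copying changes none of $n$, $d$ and $\kappa$.

*Proof.* Choose $B$ uniformly from $\mathcal B$. First let $f^*=1_B$. By (3), (13) and Markov's inequality, the indicator nearest to $\hat f$ is $1_B$ with probability at least $1-4\delta\ge15/16$. Fixing the randomness of the method proves the second claim.

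For the first claim, let $p=64\epsilon$ and suppose that $m<t(\mathcal B)/(4p)$. Let $f^*=\xi1_B$, where the values of $\xi$ are independent Bernoulli($p$) variables. We may assume that $0\le\hat f\le1$ and that no point is queried twice. Since $\mathbb E\|f^*-p1_B\|^2\le\mathbb E\|f^*\|^2=p\vartheta$, inequality (3) gives
$$\mathbb E\|f^*-\hat f\|^2\le\mathbb E\|f^*-p1_B\|^2+2\epsilon p\vartheta .$$
Expand the left-hand side around $p1_B$. In the cross term, unqueried points contribute zero in expectation, and queried points contribute at most $2m/J$ in absolute value. For large $J$, it follows that
$$\mathbb E\|p1_B-\hat f\|^2\le4\epsilon p\vartheta=p^2\vartheta/16 .$$
By (13) and Markov's inequality, $\hat f$ identifies $B$ with probability at least $3/4$.

The expected number of queries at which $\xi=1$ is at most $mp<t(\mathcal B)/4$. So, with probability at least $1/2$, the method identifies $B$ using fewer than $t(\mathcal B)$ such queries. All other queries return $0$ whatever $B$ is. Fixing $\xi$ and the randomness of the method gives a decision tree that contradicts the definition of $t(\mathcal B)$. ∎

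*Proof of Theorem 2.* We use two families.

**Graphs of linear maps.** Suppose that $d\ge\bar\kappa^2$. Choose a power of two $q\in(\bar\kappa/8,\bar\kappa/4]$, and let $\ell=\lfloor\log d/(2\log q)\rfloor\ge1$. On $\Omega=\mathrm{GF}(q)^\ell\times\mathrm{GF}(q)$, define
$$B_v=\{(x,y):v\cdot x=y\},\qquad v\in\mathrm{GF}(q)^\ell .$$
These sets have measure $1/q$, and any two meet in measure $1/q^2$. Let $\mathbb F=\bigcup_v\mathbb R1_{B_v}$. Its difference set is a union of at most $q^{2\ell}\le d$ subspaces of dimension at most two. By (13), $\kappa\le4q\le\bar\kappa$.

In a decision tree, a query $(x,y)$ is redundant if $x$ lies in the span of the vectors from earlier queries that were answered "yes". After redundant queries are removed, each path has at most $\ell$ such answers. A tree of depth $t$ therefore has at most
$$\sum_{i\le\ell}\binom ti\le(q/4)^\ell(1+4/q)^t$$
leaves. To identify $q^\ell/2$ sets, it must have $e^{4t/q}\ge2^\ell$. Hence
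$$t(\mathcal B)\gtrsim q\ell\gtrsim\bar\kappa\Big(1+\frac{\log d}{\log2\bar\kappa}\Big).$$
Lemma 9 now gives the first term of (i), in both versions, when $d\ge\bar\kappa^2$.

**Parities on disjoint blocks.** Let $N=\lfloor\bar\kappa/8\rfloor\ge8$ and $\ell=\lfloor\log_2(1+\Gamma)\rfloor\ge1$. On $\Omega=\{1,\dots,N\}\times\mathrm{GF}(2)^\ell$, define
$$B_{i,v}=\{(i,x):v\cdot x=1\},\qquad v\ne0 .$$
This family is $\vartheta$-separated with $\vartheta=1/(2N)$. Partition the $N$ blocks into groups $I$ of size at most $\lfloor n/2\rfloor$. This needs at most $\lceil3\bar\kappa/(8n)\rceil\le\bar\kappa/n$ groups. Put
$$\mathbb F=\bigcup_{I,v}\operatorname{span}\{1_{B_{i,v}}:i\in I\}.$$
Then $\mathbb F-\mathbb F$ is a union of at most $(\Gamma\bar\kappa/n)^2=d$ subspaces of dimension at most $n$. On each block, its elements combine at most two indicators. By (13), $\kappa\le8N\le\bar\kappa$.

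In a tree of depth $t$, the path on which every answer is "no" touches at most $t$ blocks. Among the sets in the other blocks, the tree identifies at most one. Hence $t(\mathcal B)\ge N/2-1\ge N/4$. Lemma 9 gives the first term of (i) when $d<\bar\kappa^2$. It also gives $m\ge N/4$, which we use twice below.

*Dependence on $\delta$.* Let $f^*=\pm1_B$, with $B$ and the sign chosen uniformly. Fix the randomness of the method, and consider the points that it queries when all answers are zero. If $B$ misses these points, the output is the same for both signs, and the mean squared error is at least $\vartheta$. By (3), the overall probability of such a miss is at most $\delta$.

At least half of the blocks contain at most $2m/N$ of these points. If a block contains $m_i\le\ell-1$ of them, then at least $2^{\ell-m_i}-1\ge2^{\ell-m_i-1}$ of its sets miss them all. So either $2m/N>\ell-1$ or $\delta\ge2^{-2m/N-2}$. Together with $m\ge N/4$, this gives
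$$10m/N\ge\min\{\ell,\log_2(1/\delta)\}.$$
This yields the second term of (i). Choosing the problem that corresponds to the larger of the two terms proves (i).

*Nonadaptive methods.* Suppose that $2m/N\le\ell-2$, and fix the randomness of the method. For at least half of the blocks, the $2^\ell-1$ sets in that block produce at most $2^{\ell-2}$ different data vectors. A uniformly chosen $B$ is therefore identified with probability at most $3/4$. This contradicts the bound $15/16$ in the proof of Lemma 9. Hence $2m/N>\ell-2$. With $m\ge N/4$, we conclude that $m\gtrsim N\ell\gtrsim\bar\kappa\log(1+\Gamma)$.

Finally, if some block contains fewer than $\ell$ sample points, then some $1_{B_{i,v}}\in\mathbb F-\mathbb F$ vanishes on the entire sample. Empirical nondegeneracy therefore requires $m\ge N\ell$. This proves (ii). ∎
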